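\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\csection}[1]{\stepcounter{section}\begin{center}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\stepcounter{subsection}\begin{center}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\wml}{\hat\gamma_{\text{\sc wml}}}
\newcommand{\glob}{\hat\gamma_{\text{\rm global}}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\begin{center}
{\bf\Large Optimal Adaptive Subsampling for the Extreme Value Index of Massive Heavy-Tailed Time Series}\\[3mm]
Claude. Autonomous unpublished manuscript
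\end{center}

\begin{abstract}
Uniform subsampling makes the extreme value index of a massive dataset cheap to estimate, but it discards most of the extremes. The usual non-uniform schemes start by reading every record. We determine how many records must be read when the dataset is a time series stored in its natural order. Let $\ell(u)$ be the number of records over which a shock of size $u$ remains visible. For heavy-tailed linear processes, $T$ adaptively chosen records out of $N$ are worth $\min\{N,T\ell(u)\}$ independent observations at threshold $u$. The whole-data rate is therefore attained from $N/\log N$ records for ARMA models and from $N^{1-c}$ records for long memory models, with an explicit $c>0$. These orders cannot be reduced. The upper bound uses a halving design that fits no model. Just above the critical budget, the resulting estimator is asymptotically normal and equivalent to its whole-data version. The lower bound covers all adaptive procedures, even those that know the filter, and rests on a new information inequality for adaptive linear measurements. The lower bound holds for every second-order exponent $\delta$, and the upper bound matches it when $\delta\le1$ and $\delta<1/\gamma$, where $\gamma$ is the extreme value index.
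\end{abstract}

\noindent{\bf KEY WORDS:} Adaptive subsampling; Extreme value index; Long memory; Massive dataset; Minimax rate.

\csection{INTRODUCTION}

Inference on rare events in a heavy-tailed population depends mainly on the extreme value index $\gamma>0$. A standard model (Hall, 1982) is
\begin{equation}\label{hall}
P(X>x)=\beta x^{-1/\gamma}\{1+O(x^{-\delta})\},\qquad x\to\infty .
\end{equation}
From $N$ independent observations, the estimator of Hill (1975) attains the rate $N^{-\delta\gamma/(2\delta\gamma+1)}$, and this rate is optimal (Hall and Welsh, 1984).

For a massive dataset, going through all $N$ records is itself a major cost. Li, Chen, Li and Wang (2020) therefore average approximate maximum likelihood estimators over uniform subsamples. On an airline dataset this reduces a computation of about eight hours to a few minutes. The price is accuracy: if $T$ records are drawn in total, then $T$ takes the place of $N$ in the rate. Those authors close by asking for a non-uniform subsampling method that favors informative observations. The familiar methods of this type (Ma et al., 2015; Wang et al., 2018) compute a sampling probability from every record, so they do not save the reading cost. Distributed estimators (Chen et al., 2022; Daouia et al., 2021) also read every record. The question behind their request is thus the following. \emph{How much of the dataset has to be read in order to estimate $\gamma$ as accurately as from all of it?}

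If the records are independent, the answer is a fixed fraction of them, since the records already read say nothing about where the other extremes lie. Many massive datasets, however, are stored in time order, and their extremes fade gradually. A moderately large record then indicates that an extreme one may precede it. Serial dependence, usually a nuisance in extreme value analysis, can be used to find the extremes.

In this paper we determine how much can be gained in this way. Suppose that a shock of size $u$ stays above the background level for $\ell(u)$ records. We construct a design that reads $T$ records on average and gives unbiased weighted sums for every dataset. For linear processes, it yields an estimator that is as accurate as a Hill estimator with threshold $u$ computed from $\min\{N,T\ell(u)\}$ independent observations. We then prove that no rule for choosing the records does better. For instance, if the filter coefficients decay like $j^{-d}$, and if $\delta\le1$ and $\delta<1/\gamma$, the minimax rate is
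\begin{equation}\label{rate}
\max\Big\{T^{-\delta\gamma/(2\delta\gamma+1-\gamma/d)},\ N^{-\delta\gamma/(2\delta\gamma+1)}\Big\}.
\end{equation}
This holds for every $d>\max(\gamma,1/2)$, so both long memory and infinite variance are allowed. The gain over uniform subsampling is a power of $T$, and there is no logarithmic gap between the bounds.

The existing theory of tail estimation for time series, including Hsing (1991), Resnick and St\u{a}ric\u{a} (1997), Drees (2008) and, for long memory, Scheffel et al.\ (2025), assumes that the whole series is observed. We know of no earlier result on the number of its records that must be read. Several of our tools come from other fields. The design refines a decreasing number of the most promising blocks at each depth, as does the optimization algorithm SequOOL of Bartlett et al.\ (2019). We combine this with the Russian roulette of Monte Carlo simulation and with the weighting of Horvitz and Thompson (1952). Searching near large observed values is also the idea of adaptive cluster sampling (Thompson, 1990).

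The closest lower bound is that of Lee and Valiant (2021), who estimate the fraction of positive coins in a population from adaptively chosen flips. A flip involves one coin, whereas a record of a linear process involves all past shocks. Arias-Castro et al.\ (2013) allow adaptive linear measurements, but they study the recovery of a sparse vector rather than a parameter of its distribution. Our information inequality is an analogue, for such measurements, of the inequality of O'Donnell and Servedio (2007) for decision trees.

Section 2 presents the design, the estimator and the theorems. Section 3 works out examples, and Section 4 discusses what remains open. Lemmas and proofs are in Appendices A and B.

\csection{THE METHODOLOGY}
\csubsection{Adaptive Subsampling and Weighted Likelihood Estimation}

Let $X_1,\dots,X_N$ be stored so that any record can be read at unit cost. A \emph{procedure} reads records one at a time and then reports an estimate. The next position and the decision to stop may depend on all values read so far and on an independent random seed. Write $E_*$ and $\var_*$ for the mean and variance over the seed. A procedure has \emph{budget} $T$ if the $E_*$-expected number of records read is at most $T$ for every dataset.

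Assume that $N=nL$ with $L=2^H$. For $0\le i\le H$, divide $\{1,\dots,N\}$ into $n2^i$ consecutive \emph{level-$i$ blocks} of length $L_i=L/2^i$. Fix an integer $p\ge1$, and let
\[
M_t=\max\{|X_s|:\ \max(1,t-p+1)\le s\le t\}.
\]
The choice $p=1$ suffices unless the series oscillates. The \emph{score} of a block $b$ is $M_{e(b)}$, where $e(b)$ is the last index in $b$. Put
\[
n_i=\lfloor n/(i+1)^2\rfloor,\qquad w_i=2^i(i+1)^2 .
\]
Initially all level-0 blocks are active and have weight one. For $i=0,\dots,H-1$, do the following.
\begin{enumerate}
\item Read the scores of the active level-$i$ blocks. \emph{Protect} the $n_i$ with the highest scores, or all of them if there are fewer. Ties are broken by position. Protected blocks are kept with their weights unchanged.
\item Treat the other active blocks independently. A block of weight $W$ is kept with probability $W/w_i$, and its weight then becomes $w_i$. Otherwise it is dropped.
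\item Split every kept block in two. Both halves become active and inherit its weight.
\end{enumerate}
Since $w_0=1$ and $w_i$ increases, $W/w_i\le1$. At the end, for each active singleton $\{t\}$, read $X_t$ and its $p$ predecessors, and let $W_t$ be its weight. Set $W_t=0$ for all other $t$. The design uses neither a model nor a threshold.

To estimate $\gamma$, we use only the exceedances that follow a quiet stretch. This is a form of declustering (Davison and Smith, 1990). For a threshold $u$, define
\[
I_t=I\big(t>p,\ X_t>u,\ M_{t-1}\le\sqrt u\big),\qquad \hat k=\sum_{t=1}^NW_tI_t .
\]
Maximizing the weighted Pareto log-likelihood gives the weighted maximum likelihood (WML) estimator
\begin{equation}\label{wml}
\wml=\hat k^{-1}\sum_{t=1}^NW_tI_t\log(X_t/u),
\end{equation}
with $\wml=0$ if $\hat k=0$. Let $\glob$ be the whole-data version, in which every $W_t$ equals one.

\csubsection{Theoretical Properties}

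The first theorem needs no assumption on the data. Call a level-$i$ block $b$ \emph{exposed} if more than $n_i$ of the $n2^i$ level-$i$ blocks have a score at least as large as that of $b$. The set $\mathcal E_i$ of exposed blocks depends on the data but not on the seed.

\begin{theorem}\label{th1}
For every dataset, (1) the design has budget $8(p+1)n$; (2) $E_*(W_t)=1$ for all $t$; and (3) for any real numbers $a_1,\dots,a_N$,
\[
\var_*\Big(\sum_{t=1}^NW_ta_t\Big)\le\sum_{i=0}^{H-1}w_i\sum_{b\in\mathcal E_i}\Big(\sum_{t\in b}a_t\Big)^2 .
\]
\end{theorem}

Thus a tail sum is estimated precisely if the extremes seldom lie in exposed blocks. Our main model is the linear process
\begin{equation}\label{lin}
X_t=\mu+\sum_{j\ge0}c_jZ_{t-j},\qquad c_0=1 .
\end{equation}
The innovations $Z_s$ are independent copies of a variable $Z$, either for all integers $s$ (the stationary series) or for $s\ge1$ with $Z_s=0$ for $s\le0$ (the series started from rest). Put $c_j=0$ for $j<0$. In the following conditions, $B\ge1$ is a fixed constant.

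\begin{itemize}
\item[(C1)] ({\sc Decay Profile}) The function $\psi:\{0,1,\dots\}\to[0,1]$ is nonincreasing and $\psi(0)=1$. For some $d>\max(\gamma,1/2)$, we have $(1+j)^d\psi(j)\le B(1+i)^d\psi(i)$ whenever $i\le j$.
\item[(C2)] ({\sc Innovation Tail}) For some $\delta>0$, some $\beta\in[1/B,B]$ and all $x\ge1$,
\[
|P(Z>x)-\beta x^{-1/\gamma}|\le Bx^{-1/\gamma-\delta},\qquad P(|Z|>x)\le Bx^{-1/\gamma}.
\]
Moreover $|\mu|\le B$, and $E(Z)=0$ if $d\le1$.
\item[(C3)] ({\sc Filter}) For all $j\ge0$, $|c_j|\le B\psi(j)$ and $\max_{0\le r<p}|c_{j-r}|\ge\psi(j)/B$.
\item[(C4)] ({\sc Invertibility}) $\lambda=\inf_{|z|<1}|\sum_jc_jz^j|^2>0$.
\end{itemize}

Condition (C1) describes how fast a shock fades. For $c_j\asymp j^{-d}$, the restriction on $d$ is the usual condition for the series (\ref{lin}) to converge. Condition (C2) is (\ref{hall}) for the innovations. Under (C1)--(C3), $P(X_t>x)$ is of exact order $x^{-1/\gamma}$, so $\gamma$ also governs the tail of the records. Condition (C3) says that the filter follows $\psi$, while allowing sign changes and short runs of zeros. Condition (C4) is used only for the lower bound. The central quantity is the \emph{footprint}
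\[
\ell(x)=\#\{j\ge0:\ x\psi(j)\ge1\},\qquad x\ge1 .
\]

We begin with series that cannot fall faster than $\psi$. They need not be linear or stationary.

\begin{theorem}\label{th2}
Assume (C1). Suppose that $X_t\ge0$, $P(X_t>x)\le Bx^{-1/\gamma}$ and $X_{t+j}\ge\psi(j)X_t/B$ for all $t$, $j\ge0$ and $x>0$. If $u\to\infty$ and $n\ell(u)/N\to\infty$, then
\[
P\big(W_t=1\text{ for every $t$ with }X_t>u\big)\to1 .
\]
\end{theorem}

So the design finds all exceedances after reading slightly more than $N/\ell(u)$ records. Every statistic of the exceedances is then reproduced exactly. This includes the Hill estimator, the associated high quantile estimator, and any goodness-of-fit rule for choosing a threshold above $u$.

In the general model (\ref{lin}), shocks can cancel and exceedances can be missed. The weights correct for this.

\begin{theorem}\label{th3}
Assume (\ref{lin}) and (C1)--(C3), with $\delta\le1$ and $\delta<1/\gamma$. Let $N\to\infty$, $Nu^{-1/\gamma}\to\infty$, $Nu^{-1/\gamma-2\delta}\to0$ and $n\ell(u)/N\to\infty$. Then (1) $\hat k/(N\beta u^{-1/\gamma})\xrightarrow{p}1$; (2) $\hat k^{1/2}(\wml-\glob)\xrightarrow{p}0$; and (3) $\hat k^{1/2}(\wml-\gamma)\xrightarrow{d}N(0,\gamma^2)$.
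\end{theorem}

The asymptotic variance $\gamma^2/(N\beta u^{-1/\gamma})$ is that of the Hill estimator computed at threshold $u$ from all $N$ unobserved innovations. Subsampling therefore costs nothing to first order. The standard error is $\wml/\hat k^{1/2}$, and no feature of the dependence has to be estimated.

Our main theorem gives the optimal rate for every budget. Fix $\gamma_0>0$, $\delta>0$, $p$, $B$ and a profile $\psi$ that satisfies (C1) at $\gamma=\gamma_0$. Let $T\to\infty$, and let $N\ge T$ depend on $T$ in any way. Define $u_*$ as the smallest solution $u\ge1$ of
\begin{equation}\label{bal}
u^{2\delta+1/\gamma_0}=\min\{N,T\ell(u)\}.
\end{equation}
It exists because the right side is nondecreasing in $u$ and lies in $[1,N]$. Since the rate depends on $\gamma$, we work locally. Let $\mathcal P_T$ consist of all models (\ref{lin}) that satisfy (C2) and (C3) with $|\gamma-\gamma_0|\le1/\log T$.

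\begin{theorem}\label{th4}
(1) Let $\delta\le1$ and $\delta<1/\gamma_0$. Take $n=\lfloor T/(8p+8)\rfloor$, and let $L$ be the largest power of two not exceeding $\min\{\ell(u_*),N/n\}$. Compute $\wml$ from the first $nL$ records with threshold $u_*$. This procedure has budget $T$, and $\wml-\gamma=O_p(u_*^{-\delta})$ uniformly over $\mathcal P_T$.

(2) Let $\delta>0$ be arbitrary, and let $B$ exceed a constant depending only on $\gamma_0$ and $\delta$. Fix any filter that satisfies (C3) and (C4). There is $a>0$ such that, for all large $T$, every procedure $\tilde\gamma$ with budget $T$ satisfies
\[
P\big(|\tilde\gamma-\gamma|\ge a\,u_*^{-\delta}\big)\ge1/4
\]
under some model in $\mathcal P_T$ with that filter. The model can be taken to start from rest. If $T\ell(u_*)\le N$, it can instead be taken stationary.
\end{theorem}

In the range of part (1), the minimax rate is therefore $u_*^{-\delta}$. The lower bound holds for each filter separately, so knowing the filter does not improve the rate. Let $u_N=N^{\gamma_0/(2\delta\gamma_0+1)}$. By (\ref{bal}) and Lemma \ref{lem1}(i), $u_*\asymp u_N$ if and only if $T\ell(u_N)/N$ is bounded away from zero. Hence the smallest budget that attains the whole-data rate is
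\begin{equation}\label{crit}
T_{\rm crit}\asymp N/\ell(u_N).
\end{equation}
This answers the question of Section 1.

\csection{EXAMPLES}

We evaluate (\ref{bal}) and (\ref{crit}) for standard models, writing $\gamma$ for $\gamma_0$. Table \ref{tab} collects the results.

{\sc Example 1. (Independent records)} Here $\psi(j)=I(j=0)$ and $\ell\equiv1$. No adaptive or non-uniform design improves on the rate of uniform subsampling.

{\sc Example 2. (ARMA models)} Consider a causal and invertible ARMA model with no common roots and a nontrivial autoregressive part. Let $\phi\in(0,1)$ be the largest modulus of the reciprocal autoregressive roots, and let $m$ be the highest multiplicity at that modulus. Take $p$ larger than both orders. The recursion for the $c_j$ gives $\max_{r<p}|c_{j-r}|\asymp(1+j)^{m-1}\phi^j$. So (C1), (C3) and (C4) hold, and $\ell(u)\asymp\log u$.

{\sc Example 3. (Long memory)} For fractionally integrated noise with memory parameter $0<D<\min(1/2,1-\gamma)$, we have $\sum_jc_jz^j=(1-z)^{-D}$ and $c_j\asymp(1+j)^{-d}$ with $d=1-D$. The conditions hold with $p=1$, and $\ell(u)\asymp u^{1/d}$. This gives (\ref{rate}). Take $\gamma=1/3$, $\delta=1$ and $D=0.3$. The rate is then $T^{-7/25}$ instead of $T^{-1/5}$, and the whole-data rate is reached at $T\asymp N^{5/7}$.

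{\sc Example 4. (Nonlinear series)} The conditional variances of a GARCH(1,1) model satisfy $X_{t+1}\ge\phi X_t$, where $\phi\in(0,1)$ is the coefficient of the lagged variance. So does the max-autoregression $X_{t+1}=\max(\phi X_t,Z_{t+1})$. Whenever their tails are $O(x^{-1/\gamma})$, Theorem \ref{th2} applies with $\ell(u)\asymp\log u$.

\begin{table}[ht]
\centering
\caption{Minimax rates and critical budgets for $\delta\le1$ and $\delta<1/\gamma$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline\hline
Filter & $\ell(u)$ & Rate for $T\le T_{\rm crit}$ & $T_{\rm crit}$\\ \hline
Independent & $1$ & $T^{-\delta\gamma/(2\delta\gamma+1)}$ & $N$\\
ARMA & $\log u$ & $(T\log T)^{-\delta\gamma/(2\delta\gamma+1)}$ & $N/\log N$\\
$|c_j|\asymp j^{-d}$ & $u^{1/d}$ & $T^{-\delta\gamma/(2\delta\gamma+1-\gamma/d)}$ & $N^{1-\gamma/\{d(2\delta\gamma+1)\}}$\\ \hline
\end{tabular}
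\end{table}

\csection{CONCLUDING REMARKS}

For heavy-tailed linear processes, choosing records adaptively multiplies the effective sample size by the footprint of an extreme shock, and by no more. A design that uses only the ranks of block scores achieves this gain.

Three problems remain. First, our upper bound requires $\delta\le1$ and $\delta<1/\gamma$. The reason is that the past of the series shifts each new shock by a random amount, and this shift has a second-order effect of its own. We do not know whether the lower bound is attained for larger $\delta$ and general filters. Second, the threshold and the span $nL$ in Theorem \ref{th4} depend on $(\gamma_0,\delta,\psi)$, and a data-driven choice would be useful. Third, the results are asymptotic and charge the same cost for every read. We have not studied finite sample performance, which will depend on the constants and on the relative costs of random and sequential access.

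\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\scsection{APPENDIX A. LEMMAS}

Write $\alpha=1/\gamma$, so that $d\alpha>1$. The letter $C$ denotes constants that depend only on $B,p,d,\delta,\gamma$ and, in the lower bound, on $\lambda$. They are locally uniform in $\gamma$. All the lemmas therefore apply to models that change with $N$, as long as $\gamma$ converges to a value that satisfies their assumptions. Put
\[
y_i=u\psi(L_i-1),\qquad \tau_i=y_i/(4B),\qquad k=N\beta u^{-\alpha}.
\]

\begin{lemma}\label{lem1}
Assume (C1). For $1\le x\le x'$, (i) $\ell(x')\le C(x'/x)^{1/d}\ell(x)$, and (ii) $\sum_j\min\{1,x^2\psi(j)^2\}\le C\ell(x)$. Moreover, (iii) if $y_0>0$, then $y_i\ge\max(y_0,2^{id}y_0/B)$ and $L_iu^{-\alpha}\le Cy_i^{-\alpha}$; and (iv) if $u\to\infty$ and $n\ell(u)/N\to\infty$, then $y_0\to\infty$.
\end{lemma}

\begin{proof}
Let $l=\ell(x)\ge1$. Then $x\psi(l)<1$, and (C1) gives
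\[
x\psi(j)\le B\{(1+l)/(1+j)\}^d\qquad\text{for }j\ge l .
\]
If $j\ge l$ and $x'\psi(j)\ge1$, it follows that $1+j\le2l(Bx'/x)^{1/d}$. This proves (i). Squaring the display and summing over $j\ge l$ proves (ii), because $2d>1$. Part (iii) follows from the monotonicity of $\psi$, from $L^d\psi(L-1)\le BL_i^d\psi(L_i-1)$, and from $L_i\psi(L_i-1)^\alpha\le B^\alpha L_i^{1-d\alpha}$. For (iv), fix $M\ge1$. Since $L=o\{\ell(u)\}$, part (i) gives $\ell(u/M)\ge L$ eventually. This means that $y_0\ge M$.
\end{proof}

For an integer $i_0\ge0$, let $\Omega(i_0)$ be the event that, for all $i_0\le i<H$, every block in $\mathcal E_i$ has score at most $\tau_i$. By Lemma \ref{lem1}(iii),
\begin{equation}\label{sig}
\sigma(i_0):=\sum_{i_0\le i<H}w_iy_i^{-\alpha}\le Cy_0^{-\alpha}\sum_{i\ge i_0}(i+1)^22^{-i(d\alpha-1)},
\end{equation}
and the last series converges.

\begin{lemma}\label{lem2}
If $y_0>0$ and $P(|X_t|>x)\le Cx^{-\alpha}$ for all $t$ and $x>0$, then $P\{\Omega(i_0)^c\}\le C\sigma(i_0)$.
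\end{lemma}

\begin{proof}
If an exposed level-$i$ block has a score above $\tau_i$, then at least $n_i+1>n/(i+1)^2$ level-$i$ blocks do. The expected number of such blocks is at most $Cn2^iy_i^{-\alpha}$. Apply Markov's inequality and sum over $i$.
\end{proof}

Lemmas \ref{lem3}--\ref{lem6} assume (\ref{lin}) and (C1)--(C3). The first is a standard form of the single large jump principle.

\begin{lemma}\label{lem3}
There is $\epsilon>0$ with the following property. For any $t$, any index set $\mathcal J$, any $x>0$ and $S=\mu+\sum_{s\in\mathcal J}c_{t-s}Z_s$,
\[
P\Big(|S|>x,\ \sup_{s\in\mathcal J}|c_{t-s}Z_s|\le\epsilon x\Big)\le Cx^{-2\alpha},\qquad P(|S|>x)\le Cx^{-\alpha}.
\]
\end{lemma}

\begin{proof}
It suffices to treat large $x$. Choose $q\in(1/d,\min(\alpha,2))$, with $q<1$ if $d>1$. Then $\sum_sE|c_{t-s}Z_s|^q\le C$. Set $\epsilon=q/(8\alpha)$ and $V_s=c_{t-s}Z_sI(|c_{t-s}Z_s|\le\epsilon x)$. We have $\sum_sE(V_s^2)\le Cx^{2-q}$ and $\sum_s|E(V_s)|\le Cx^{1-q}$. The latter bound is immediate for $q<1$, and for $q>1$ it follows from $E(Z)=0$. For large $x$, the first event therefore implies $|\sum_s(V_s-EV_s)|>x/2$.

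By the inequality of Bennett (1962), a sum of independent centered variables bounded by $b$, with total variance at most $v$, exceeds $z$ in absolute value with probability at most $2\{ev/(bz)\}^{z/b}$. With $b=2\epsilon x$ and $z=x/2$, this is at most $Cx^{-q/(4\epsilon)}=Cx^{-2\alpha}$. The second claim follows because $\sum_sP(|c_{t-s}Z_s|>\epsilon x)\le Cx^{-\alpha}\sum_j\psi(j)^\alpha\le Cx^{-\alpha}$.
\end{proof}

Let $\mF_t$ be generated by the $Z_s$ with $s\le t$. Then $D_t=X_t-Z_t$ is $\mF_{t-1}$-measurable. The next lemma shows that $D_t$ is rarely large after a quiet stretch.

\begin{lemma}\label{lem4}
For large $u$, $E\big[I_t\{1+\log(X_t/u)\}I(|D_t|>u/2)\big]\le Cu^{-2\alpha}$.
\end{lemma}

\begin{proof}
Let $t>p$, $x\ge u/2$ and $s<t$. By (C3) there is a nonrandom $t'\in[t-p,t-1]$ with $|c_{t'-s}|\ge\psi(t-1-s)/B\ge|c_{t-s}|/B^2$. If $|c_{t-s}Z_s|>\epsilon x$ and $M_{t-1}\le\sqrt u$, then
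\[
|X_{t'}-c_{t'-s}Z_s|>\epsilon x/B^2-\sqrt u\ge\epsilon x/(2B^2).
\]
The left side is independent of $Z_s$. Both parts of Lemma \ref{lem3} now give
\[
P(|D_t|>x,\ M_{t-1}\le\sqrt u)\le Cx^{-2\alpha}+Cx^{-\alpha}\sum_{s<t}P(|c_{t-s}Z_s|>\epsilon x)\le Cx^{-2\alpha}.
\]
When $X_t>u$, we have $1+\log(X_t/u)\le\{1+\log(1+|D_t|/u)\}\{1+\log(1+|Z_t|/u)\}$. The second factor is independent of $\mF_{t-1}$ and has a bounded mean. Integrating the first factor with the tail bound above proves the lemma.
\end{proof}

Define
\[
J_t=I(t>p,\ M_{t-1}\le\sqrt u,\ |D_t|\le u/2),\quad g_t=J_tI(X_t>u),\quad f_t=g_t\{\log(X_t/u)-\gamma\}.
\]

\begin{lemma}\label{lem5}
Let $\delta\le1$, $\delta<\alpha$, $u\to\infty$ and $k\to\infty$. Then $\sum_tg_t=k\{1+o_p(1)\}$ and $\sum_tf_t=V+O_p(ku^{-\delta})$, where $V/\sqrt k\xrightarrow{d}N(0,\gamma^2)$.
\end{lemma}

\begin{proof}
Put $\eta_t=(1+|D_t|^\delta)u^{-\delta}$. Then $J_t\eta_t$ is bounded. By Lemma \ref{lem3}, $E(\eta_t)\le Cu^{-\delta}$ and $N^{-1}\sum_tJ_t\xrightarrow{p}1$. On $\{J_t=1\}$ we have $|D_t|/u\le(|D_t|/u)^\delta$. So (C2) gives, uniformly in $x\ge u$,
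\[
P(X_t>x\mid\mF_{t-1})=\beta(x-D_t)^{-\alpha}+O(x^{-\alpha-\delta})=\beta x^{-\alpha}\{1+O(\eta_t)\}.
\]
Set $x=ue^z$ and integrate over $z>0$ to obtain
\begin{align*}
E(g_t|\mF_{t-1})&=J_t\beta u^{-\alpha}\{1+O(\eta_t)\},& E(f_t|\mF_{t-1})&=J_tO(u^{-\alpha}\eta_t),\\
E(f_t^2|\mF_{t-1})&=J_t\beta u^{-\alpha}\{\gamma^2+O(\eta_t)\},& E(|f_t|^3|\mF_{t-1})&=O(u^{-\alpha}).
\end{align*}
The martingale $\sum_t\{g_t-E(g_t|\mF_{t-1})\}$ has variance $O(k)$, which proves the first claim. Let $V=\sum_t\{f_t-E(f_t|\mF_{t-1})\}$. Then $E|\sum_tf_t-V|\le Cku^{-\delta}$. The conditional variances of the increments of $V/\sqrt k$ sum to $\gamma^2+o_p(1)$, and their third absolute moments sum to $O(k^{-1/2})$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof.
\end{proof}

\begin{lemma}\label{lem6}
Let $y_0\ge1$, and let $a_t=f_t$ for all $t$ or $a_t=g_t$ for all $t$. Then $\sum_t(W_t-1)a_t=O_p(\sqrt k)$. If $y_0\to\infty$, this sum is $o_p(\sqrt k)$.
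\end{lemma}

\begin{proof}
If $g_t=1$, then $Z_t>u/2$ and $X_t\le2Z_t$. Hence $|a_t|\le CY_t$, where
\[
Y_t=\{1+\log(2|Z_t|/u)\}I(|Z_t|>u/2).
\]
The $Y_t$ are independent, with $E(Y_t)\le E(Y_t^2)\le Cu^{-\alpha}$. Let $b$ be a level-$i$ block. By Lemma \ref{lem1}(iii),
\[
\sum_{t,t'\in b,\ t\ne t'}E(Y_tY_{t'})\le CL_i^2u^{-2\alpha}\le CL_iu^{-\alpha}y_i^{-\alpha}.
\]
For $t\in b$, (C3) gives a nonrandom $t'$ with $e(b)-p<t'\le e(b)$ and $|c_{t'-t}|\ge\psi(L_i-1)/B>0$. In particular $t'\ge t$. If $Y_t>0$, then $|c_{t'-t}Z_t|>2\tau_i$. If also $M_{e(b)}\le\tau_i$, then $|X_{t'}-c_{t'-t}Z_t|>\tau_i$. This last event is independent of $Z_t$, so Lemma \ref{lem3} yields
\[
E\{Y_t^2I(M_{e(b)}\le\tau_i)\}\le Cu^{-\alpha}y_i^{-\alpha}.
\]
Now apply Theorem \ref{th1}(3). For $i\ge i_0$ use the last two displays, and for $i<i_0$ use $E(\sum_{t\in b}Y_t)^2\le CL_iu^{-\alpha}$. There are $N/L_i$ blocks at level $i$, so
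\[
E\Big[I\{\Omega(i_0)\}\Big\{\sum_t(W_t-1)a_t\Big\}^2\Big]\le Ck\Big\{\sigma(i_0)+\sum_{i<i_0}w_i\Big\}.
\]
By Lemma \ref{lem2} and (\ref{sig}), a large fixed $i_0$ makes $P\{\Omega(i_0)^c\}$ as small as desired. This proves the first claim. For the second, take $i_0=0$ and note that $\sigma(0)\to0$.
\end{proof}

The last lemma is the information inequality behind the lower bound. Let $X=\bC Z$, where $\bC$ is any $N\times J$ matrix with $\bC\bC^\top\succeq\lambda I$. Let
\[
Z_s=G_s+R_s\xi_s,\qquad s=1,\dots,J,
\]
where all variables on the right are independent and $G_s,\xi_s$ are standard normal. Let $\nu_0$ be a measure on $(0,\infty)$, let $h\ge0$ belong to $L^2(\nu_0)$, and put $d\nu_\theta=(1+\theta h)d\nu_0$ for $0\le\theta\le1$. Assume that $\nu_1$ has mass at most $1/2$. Under $P_\theta$, each $R_s$ has law $\nu_\theta$ on $(0,\infty)$ and equals zero with the remaining probability $\omega_\theta\ge1/2$.

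\begin{lemma}\label{lem7}
There is an absolute constant $C_0$ such that, for every procedure with budget $T$ and every event $F$ determined by its output,
\[
|P_1(F)-P_0(F)|^2\le C_0\int h(r)^2\min\Big\{J,\ T\max_t\sum_{s=1}^J\min\big(1,r^2\bC_{ts}^2/\lambda\big)\Big\}\,\nu_0(dr).
\]
\end{lemma}

\begin{proof}
We may assume that no record is read twice. Constants in this proof are absolute. We condition on the seed until the end of Step 5.

{\sc Step 1. Gaussian identities.} Let $x$ be the sequence of values read. It determines the ordered set $Q=Q(x)$ of their positions. Given $R=(R_s)$, the density $q_R(x)$ of this sequence, on the set of sequences at which the procedure stops, is the centered normal density with covariance matrix
\[
\Gamma=(\bC\bC^\top)_{Q,Q}+\sum_sv_sv_s^\top,\qquad v_s=R_s(\bC_{ts})_{t\in Q}.
\]
Indeed, the event that the positions are a given ordered set $Q$ depends only on $(X_t)_{t\in Q}$. For the same reason, the conditional law of $\xi$ given $(R,x)$ is the same as for a fixed design. It is $N(m,I-K)$, where
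\[
m_s=v_s^\top\Gamma^{-1}x,\qquad K_{ss'}=v_s^\top\Gamma^{-1}v_{s'},\qquad 0\preceq K\preceq I .
\]
Since $1=E(\xi_s^2|R)=E(m_s^2+1-K_{ss}|R)$, we have
\begin{equation}\label{mK}
E(m_s^2|R)=E(K_{ss}|R).
\end{equation}
Define
\[
\rho_s(r)=\frac{r^2}{\lambda}\sum_{t\in Q}\bC_{ts}^2,\qquad \bar\rho_s(r)=\min\{1,\rho_s(r)\},\qquad A_s(r)=I\{\rho_s(r)>1/4\},
\]
and $\bar A_s=1-A_s$. These are functions of $x$ and $r$ alone. As $\Gamma\succeq\lambda I$, we have $K_{ss}\le\bar\rho_s(R_s)$.

Let $\Lambda_s=q_{R'}(x)/q_R(x)$, where $R'$ is $R$ with $R_s$ replaced by zero. Define $\Lambda_{ss'}$ in the same way, with both $R_s$ and $R_{s'}$ replaced by zero. Setting $R_s=0$ has the same effect on $X$ as setting $\xi_s=0$. By Bayes' formula, $\Lambda_s$ is therefore the ratio of the posterior to the prior density of $\xi_s$ at zero (the Savage--Dickey ratio; Dickey, 1971). The same holds for $\Lambda_{ss'}$ and $(\xi_s,\xi_{s'})$. Thus
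\[
\Lambda_s=(1-K_{ss})^{-1/2}\exp\Big\{-\frac{m_s^2}{2(1-K_{ss})}\Big\},\qquad \Lambda_{ss'}=2\pi\varphi_{-K_{ss'}}(m_s,m_{s'}),
\]
where $\varphi_\varrho$ is the centered bivariate normal density with variances $1-K_{ss}$ and $1-K_{s's'}$ and covariance $\varrho$.

Suppose that $K_{ss},K_{s's'}\le1/4$, so that $|K_{ss'}|\le1/4$. For $|\varrho|\le1/4$, the covariance matrix of $\varphi_\varrho$ has eigenvalues in $[1/2,5/4]$. Also $\partial_\varrho\varphi_\varrho=\partial_1\partial_2\varphi_\varrho$, so $\partial_\varrho^2\varphi_\varrho$ is uniformly bounded. Taylor expansion at $\varrho=0$ gives
\begin{equation}\label{tay}
|\Lambda_s\Lambda_{s'}-\Lambda_{ss'}-K_{ss'}z_sz_{s'}|\le CK_{ss'}^2,\qquad z_s=\frac{\Lambda_sm_s}{1-K_{ss}} .
\end{equation}
The formula for $\Lambda_s$ also shows that, for $K_{ss}\le1/4$,
\begin{equation}\label{one}
|z_s|\le2|m_s|,\qquad |1-\Lambda_s|\le\min\{1,C(m_s^2+K_{ss})\}.
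\end{equation}

{\sc Step 2. The derivative in $\theta$.} Let $h_\theta=h/(1+\theta h)$ on $(0,\infty)$ and $h_\theta(0)=0$. Then $h_\theta d\nu_\theta=h\,d\nu_0$. Put $U=\sum_sU_s$, where
\[
U_s=h_\theta(R_s)\{1-\bar A_s(R_s)\Lambda_s\}-\frac{I(R_s=0)}{\omega_\theta}\int A_s(r)h(r)\,\nu_0(dr).
\]
By (\ref{one}), $U_s$ is square integrable. Fix $x$ and all coordinates of $R$ except $R_s$, and write $q_r$ for $q_R(x)$ when $R_s=r$. The integral of $U_sq_R(x)$ over the law of $R_s$ equals
\[
\int\{q_r-\bar A_s(r)q_0-A_s(r)q_0\}h(r)\,\nu_0(dr)=\int(q_r-q_0)h(r)\,\nu_0(dr).
\]
The right side is the derivative in $\theta$ of the integral of $q_R(x)$ over the law of $R_s$. By the product rule,
\begin{equation}\label{der}
\frac{d}{d\theta}P_\theta(F)=E_\theta\{UI(F)\}.
\end{equation}
It remains to bound $E_\theta(U^2)$.

{\sc Step 3. Cross moments.} Let $s\ne s'$. Fix $x$, the other coordinates of $R$, and $r,r'>0$. Write $q_{11},q_{01},q_{10},q_{00}$ for $q_R(x)$ at $(R_s,R_{s'})=(r,r'),(0,r'),(r,0),(0,0)$. Write $A=A_s(r)$ and $A'=A_{s'}(r')$. Adding these four cases, the integrand of $E_\theta(U_sU_{s'})$ with respect to $h(r)h(r')\nu_0(dr)\nu_0(dr')$ is
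\begin{align*}
&\frac{(q_{11}-\bar Aq_{01})(q_{11}-\bar A'q_{10})}{q_{11}}-A(q_{01}-\bar A'q_{00})-A'(q_{10}-\bar Aq_{00})+AA'q_{00}\\
&\qquad=(q_{11}-q_{01}-q_{10}+q_{00})+\bar A\bar A'\Big(\frac{q_{01}q_{10}}{q_{11}}-q_{00}\Big).
\end{align*}
The first bracket integrates to zero in $x$, because each of its terms is a probability density. With $b_s=h_\theta(R_s)\bar A_s(R_s)$, we obtain the identity
\[
E_\theta(U_sU_{s'})=E_\theta\{b_sb_{s'}(\Lambda_s\Lambda_{s'}-\Lambda_{ss'})\}.
\]
If $b_s\ne0$, then $K_{ss}\le1/4$, so (\ref{tay}) applies. Since $0\preceq K\preceq I$,
\[
\sum_{s\ne s'}b_sb_{s'}K_{ss'}z_sz_{s'}\le\sum_sb_s^2z_s^2,\qquad
\sum_{s\ne s'}b_sb_{s'}K_{ss'}^2\le\sum_sb_s^2(K^2)_{ss}\le\sum_sb_s^2K_{ss}.
\]
Together with (\ref{one}), this gives
\[
\sum_{s\ne s'}E_\theta(U_sU_{s'})\le C\sum_sE_\theta\{h_\theta(R_s)^2(m_s^2+K_{ss})\}.
\]

{\sc Step 4. Diagonal terms.} On $\{R_s>0\}$, (\ref{one}) gives
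\[
U_s^2\le Ch_\theta(R_s)^2\{A_s(R_s)+m_s^2+K_{ss}\}.
\]
On $\{R_s=0\}$, the Cauchy--Schwarz inequality gives $U_s^2\le2\int A_s(r)h_\theta(r)^2\nu_\theta(dr)$. Combine these bounds with Step 3, and use (\ref{mK}), $K_{ss}\le\bar\rho_s(R_s)$ and $A_s\le4\bar\rho_s$. The result is
\begin{equation}\label{sec}
E_\theta(U^2)\le C\sum_s\int h_\theta(r)^2\big[E_\theta\{\bar\rho_s(r)|R_s=r\}+E_\theta\{\bar\rho_s(r)|R_s=0\}\big]\nu_\theta(dr).
\end{equation}

{\sc Step 5. Counting the reads.} Use $q_r$ and $q_0$ as in Step 2. Changing $R_s$ from $0$ to $r$ multiplies $\det\Gamma$ by at most $1+\rho_s(r)$ and does not increase $x^\top\Gamma^{-1}x$. Hence
\[
q_r\ge\{1+\rho_s(r)\}^{-1/2}q_0\ge\{1-\bar\rho_s(r)\}q_0 .
\]
Both $q_r$ and $q_0$ are probability densities in $x$, so $\int(q_r-q_0)_+=\int(q_0-q_r)_+\le\int\bar\rho_s(r)q_0$. As $0\le\bar\rho_s\le1$ and $\omega_\theta\ge1/2$, it follows that
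\[
E_\theta\{\bar\rho_s(r)|R_s=r\}\le2E_\theta\{\bar\rho_s(r)|R_s=0\}\le4E_\theta\{\bar\rho_s(r)\}.
\]
Since $h_\theta^2d\nu_\theta\le h^2d\nu_0$, (\ref{sec}) becomes $E_\theta(U^2)\le C\int h(r)^2E_\theta\{\sum_s\bar\rho_s(r)\}\nu_0(dr)$. By subadditivity of $\min(1,\cdot)$,
\[
\sum_s\bar\rho_s(r)\le\min\Big\{J,\ |Q|\max_t\sum_s\min(1,r^2\bC_{ts}^2/\lambda)\Big\}.
\]
Now average over the seed and use $E_\theta|Q|\le T$. Applying the Cauchy--Schwarz inequality in (\ref{der}) and integrating over $\theta\in[0,1]$ proves the lemma.
\end{proof}

\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\scsection{APPENDIX B. PROOF OF THEOREMS}

\scsubsection{B.1. Proof of Theorem \ref{th1}}

For a level-$i$ block $b$, let $W_b$ be its weight at the start of round $i$ if it is active, and zero otherwise. Given the earlier rounds, each half of $b$ has expected weight $W_b$. By induction, $E_*(W_b)=1$ for every block. This proves (2).

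In round $i$, at most $n/(i+1)^2$ blocks are protected. The expected number of other blocks kept is at most $\sum_bE_*(W_b)/w_i=n/(i+1)^2$. The expected number of active blocks over all levels is thus at most $n+4n\sum_{i\ge0}(i+1)^{-2}<8n$. Each costs at most $p+1$ reads, which proves (1).

For (3), put $a(b)=\sum_{t\in b}a_t$ and $S_i=\sum_bW_ba(b)$, with the sum over level-$i$ blocks. Then $(S_i)$ is a martingale, $S_0$ is constant, and $S_H=\sum_tW_ta_t$. The conditional variance of $S_{i+1}-S_i$ is the sum of $W_b(w_i-W_b)a(b)^2$ over the active unprotected blocks. All of these blocks are exposed. So the conditional variance is at most $w_i\sum_{b\in\mathcal E_i}W_ba(b)^2$. Take expectations and sum over $i$.\qed

\scsubsection{B.2. Proof of Theorem \ref{th2}}

By Lemma \ref{lem1}(iv), $y_0\to\infty$. Lemma \ref{lem2} and (\ref{sig}) then give $P\{\Omega(0)\}\to1$. Let $X_t>u$, and let $b$ be the level-$i$ block that contains $t$. Its score is at least $X_{e(b)}\ge\psi(L_i-1)X_t/B>\tau_i$. On $\Omega(0)$ the block is therefore not exposed, and it is protected whenever it is active. Induction on $i$ gives $W_t=1$.\qed

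\scsubsection{B.3. Proof of Theorem \ref{th3}}

By Lemma \ref{lem4} and $E_*(W_t)=1$, replacing $I_t$ by $g_t$ changes each of the two sums in (\ref{wml}) by $O_p(Nu^{-2\alpha})=O_p(ku^{-\delta})$. Lemma \ref{lem5} then gives
\begin{equation}\label{dec}
\begin{aligned}
\hat k&=k\{1+o_p(1)\}+\sum_t(W_t-1)g_t,\\
\hat k(\wml-\gamma)&=V+\sum_t(W_t-1)f_t+O_p(ku^{-\delta}).
\end{aligned}
\end{equation}
Since $y_0\to\infty$, both sums are $o_p(\sqrt k)$ by Lemma \ref{lem6}. This proves (1). The assumptions also give $\sqrt k\,u^{-\delta}\to0$, so $\sqrt k(\wml-\gamma)=V/\sqrt k+o_p(1)$. Taking all $W_t=1$ gives the same expansion for $\glob$, with the same $V$. Conclusions (2) and (3) follow.\qed

\scsubsection{B.4. Proof of Theorem \ref{th4}}

Write $u=u_*$ and $\alpha_0=1/\gamma_0$. By (\ref{bal}) and Lemma \ref{lem1}(i), $T\le u^{2\delta+\alpha_0}\le CTu^{1/d}$. Since $1/d<\alpha_0$, it follows that $\log u\asymp\log T$.

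\medskip\noindent{\it 1. Proof of Conclusion (1).}

The budget follows from Theorem \ref{th1}. For uniformity, it suffices to consider an arbitrary sequence of models from $\mathcal P_T$. Along it, $u^{\alpha}\asymp u^{\alpha_0}$. Also $nL\asymp\min\{N,T\ell(u)\}=u^{2\delta+\alpha_0}$. Apply the lemmas with $nL$ in place of $N$. Then $k\asymp u^{2\delta}\to\infty$, and (\ref{dec}) holds. Since $L\le\ell(u)$, we have $y_0\ge1$, so both sums in (\ref{dec}) are $O_p(\sqrt k)$ by Lemma \ref{lem6}. Hence
\[
\wml-\gamma=O_p(k^{-1/2}+u^{-\delta})=O_p(u^{-\delta}).
\]

\noindent{\it 2. Proof of Conclusion (2).}

{\sc Step 1. Two innovation laws.} Let $\varepsilon=\kappa u^{-\delta}$, where $\kappa\in(0,1]$ is chosen below. Put $\alpha_1=\alpha_0-\varepsilon$ and $\gamma_1=1/\alpha_1$. Take $\mu=0$ and $Z=G+R\xi$ as in Lemma \ref{lem7}. Then $Z$ has the law of $S\zeta$, where $S=(1+R^2)^{1/2}$ and $\zeta$ is an independent standard normal variable. Specify the law of $S$ by the following densities on $(1,\infty)$, with the remaining mass at $S=1$:
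\[
P_0:\ \frac{\alpha_0}{4}s^{-\alpha_0-1},\qquad\qquad P_1:\ \frac{\alpha_0}{4}s^{-\alpha_0-1}\max(1,s/u)^\varepsilon .
\]
In terms of $s$, we have $h=\max(1,s/u)^\varepsilon-1$. For large $T$, $h\in L^2(\nu_0)$ and the mass of $\nu_1$ is below $1/2$.

The density under $P_1$ differs from $(\alpha_0/4)u^{-\varepsilon}s^{-\alpha_1-1}$ only for $s<u$. There the difference is
\[
\frac{\alpha_0}{4}s^{-\alpha_0-1}\{1-(s/u)^\varepsilon\}\le\frac{\alpha_0}{4}s^{-\alpha_0-1}\,\frac{\varepsilon}{\delta}(u/s)^\delta\le\frac{\alpha_0}{4\delta}s^{-\alpha_0-\delta-1}.
\]
Let $b_1=\alpha_0u^{-\varepsilon}/(4\alpha_1)$, which tends to $1/4$. Then $|P_1(S>s)-b_1s^{-\alpha_1}|\le C's^{-\alpha_1-\delta}$ for $s\ge1$, with $C'$ depending only on $\gamma_0$ and $\delta$. After enlarging $C'$, this also holds for $0<s<1$. Conditioning on $\zeta$ gives
\[
\big|P_1(Z>x)-b_1E(\zeta_+^{\alpha_1})x^{-\alpha_1}\big|\le C'E(\zeta_+^{\alpha_1+\delta})\,x^{-\alpha_1-\delta}.
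\]
The same argument with $\varepsilon=0$ applies to $P_0$. Both laws of $Z$ are symmetric, so both satisfy (C2) when $B$ is large enough. Finally, $\gamma_0^2\varepsilon\le\gamma_1-\gamma_0\le1/\log T$ for large $T$. So both models belong to $\mathcal P_T$.

{\sc Step 2. The series started from rest.} Here $J=N$ and $\bC_{ts}=c_{t-s}$. The inverse of $\bC$ is the lower triangular Toeplitz matrix of the power series $1/\sum_jc_jz^j$. By (C4), this function is bounded by $\lambda^{-1/2}$ on the unit disc. Hence $\|\bC^{-1}\|\le\lambda^{-1/2}$ and $\bC\bC^\top\succeq\lambda I$. For $s=(1+r^2)^{1/2}\ge u$, (C3) and Lemma \ref{lem1} give
\[
\sum_j\min(1,r^2c_j^2/\lambda)\le C\ell(s)\le C(s/u)^{1/d}\ell(u).
\]
Moreover, $h=0$ for $s\le u$, and $h\le\varepsilon(s/u)^\varepsilon\log(s/u)$ for $s>u$. By Lemma \ref{lem7},
\begin{align*}
|P_1(F)-P_0(F)|^2&\le C\varepsilon^2\min\{N,T\ell(u)\}\int_u^\infty(s/u)^{2\varepsilon+1/d}\log^2(s/u)\,s^{-\alpha_0-1}ds\\
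&\le C\varepsilon^2u^{-\alpha_0}\min\{N,T\ell(u)\}=C\kappa^2,
\end{align*}
where we used $1/d<\alpha_0$ and (\ref{bal}). Choose $\kappa$ so that $C\kappa^2\le1/4$, and let $F=\{\tilde\gamma\ge(\gamma_0+\gamma_1)/2\}$. Then $P_0(F)+P_1(F^c)\ge1/2$. Under one of the two models, the error is therefore at least $(\gamma_1-\gamma_0)/2$ with probability at least $1/4$. This is the claim, with $a=\kappa\gamma_0^2/2$.

{\sc Step 3. The stationary series.} Suppose that $T\ell(u)\le N$. First keep only the innovations with $N-J<s\le N$, where $J\ge N$. The additional columns of $\bC$ preserve $\bC\bC^\top\succeq\lambda I$. So Step 2 gives $|P_1(F)-P_0(F)|^2\le C\varepsilon^2u^{-\alpha_0}T\ell(u)=C\kappa^2$ for every $J$. The data vector is the sum of a nondegenerate normal vector built from $G_1,\dots,G_N$ and an independent vector that converges almost surely as $J\to\infty$. Its law therefore converges in total variation to that of the stationary series. The bound passes to the limit, and the conclusion follows as in Step 2.\qed

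\scsection{REFERENCES}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arias-Castro, E., Cand\`es, E. J., and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. {\it IEEE Transactions on Information Theory}, 59, 472--481.
\item Bartlett, P. L., Gabillon, V., and Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. {\it Algorithmic Learning Theory}. arXiv:1810.00997.
\item Bennett, G. (1962). Probability inequalities for the sum of independent random variables. {\it Journal of the American Statistical Association}, 57, 33--45.
\item Chen, L., Li, D., and Zhou, C. (2022). Distributed inference for the extreme value index. {\it Biometrika}, 109, 257--264.
\item Daouia, A., Padoan, S. A., and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.
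\item Davison, A. C. and Smith, R. L. (1990). Models for exceedances over high thresholds. {\it Journal of the Royal Statistical Society, Series B}, 52, 393--442.
\item Dickey, J. M. (1971). The weighted likelihood ratio, linear hypotheses on normal location parameters. {\it Annals of Mathematical Statistics}, 42, 204--223.
\item Drees, H. (2008). Some aspects of extreme value statistics under serial dependence. {\it Extremes}, 11, 35--53.
\item Hall, P. (1982). On some simple estimates of an exponent of regular variation. {\it Journal of the Royal Statistical Society, Series B}, 44, 37--42.
\item Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Annals of Statistics}, 12, 1079--1084.
\item Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. {\it Annals of Statistics}, 3, 1163--1174.
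\item Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. {\it Journal of the American Statistical Association}, 47, 663--685.
\item Hsing, T. (1991). On tail index estimation using dependent data. {\it Annals of Statistics}, 19, 1547--1569.
\item Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. {\it ACM--SIAM Symposium on Discrete Algorithms}. arXiv:1904.09228.
\item Li, Y., Chen, L., Li, D., and Wang, H. (2020). Estimating extreme value index by subsampling for massive datasets with heavy-tailed distributions. arXiv:2007.02037.
\item Ma, P., Mahoney, M. W., and Yu, B. (2015). A statistical perspective on algorithmic leveraging. {\it Journal of Machine Learning Research}, 16, 861--911.
\item O'Donnell, R. and Servedio, R. A. (2007). Learning monotone decision trees in polynomial time. {\it SIAM Journal on Computing}, 37, 827--844.
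\item Resnick, S. and St\u{a}ric\u{a}, C. (1997). Asymptotic behavior of Hill's estimator for autoregressive data. {\it Stochastic Models}, 13, 703--721.
\item Scheffel, I., Oesting, M., and Stupfler, G. (2025). Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv:2506.20789.
\item Thompson, S. K. (1990). Adaptive cluster sampling. {\it Journal of the American Statistical Association}, 85, 1050--1059.
\item Wang, H., Zhu, R., and Ma, P. (2018). Optimal subsampling for large sample logistic regression. {\it Journal of the American Statistical Association}, 113, 829--844.
\end{list}

\end{document}
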